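\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{protocol}{Protocol}

\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\Ub}{\overline{U}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\Eb}{\overline{E}}
\newcommand{\Gt}{\tilde{G}}

\begin{document}

\title{A Short Proof of the Oblivious Transfer Capacity of the
Degraded Wiretapped Binary Erasure Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider string oblivious transfer (OT) when Alice reaches Bob through a
binary erasure channel with erasure probability $\epsilon_1$, and an
eavesdropper Eve sees Bob's output after further erasures of probability
$\epsilon_2$. For honest-but-curious users who do not collude with Eve, we
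give a short, self-contained proof that the OT capacity is
$\min\{\epsilon_2(1-\epsilon_1),\epsilon_1\}$. This contains the bounds of
Mishra, Dey, Prabhakaran and Diggavi; the exact value is due to Pei, Kang and
Liu. We run the ordinary two-party protocol on inputs masked by one random
linear function of the leftover bits. Alice and Bob then have perfect privacy
from each other, and privacy from Eve comes down to a single rank estimate.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Secure computation lets parties evaluate a function of their private inputs
while disclosing only its value. For two parties, every such task can be built
from oblivious transfer (OT)~\cite{Kilian}, and a noisy channel suffices to
build OT~\cite{CK}.

In 1-of-2 string OT, Bob retrieves one of two strings held by Alice. His
choice must stay hidden from her, and the other string must stay hidden from
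him. The best ratio of string length to channel uses is the OT capacity,
introduced by Nascimento and Winter~\cite{NW}. Throughout, users are
honest-but-curious: they obey the protocol and then infer what they can. For
such users, Ahlswede and Csisz\'ar~\cite{AC} showed that a binary erasure
channel with erasure probability $\epsilon$, written BEC($\epsilon$), has OT
capacity $\min\{\epsilon,1-\epsilon\}$.

Mishra, Dey, Prabhakaran and Diggavi added an eavesdropper Eve, first with
erasures independent of Bob's~\cite{MDPD14} and then with a degraded
channel~\cite{MDPD15}. In the latter model a BEC($\epsilon_1$) leads from
Alice to Bob, a BEC($\epsilon_2$) leads from Bob's output to Eve, and nobody
colludes. Their main theorem, which is also \cite[Theorem~5]{MDPD16}, bounds
the capacity $C$ by
\begin{equation}
\label{eq:old}
\min\{\tfrac13\epsilon_2(1-\epsilon_1),\epsilon_1\}\le C\le
\min\{\epsilon_2(1-\epsilon_1),\epsilon_1\}.
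\end{equation}
The scheme of~\cite{MDPD15} extracts three secret keys and encrypts Bob's
index sets. Its analysis uses random maps and Sanov's theorem. Pei, Kang and
Liu~\cite{PKL}, who treat a wider class of erasure channels, proved that the
upper bound is tight. They observed that one secret bit, which swaps the two
strings, is enough to hide Bob's choice from Eve. Their scheme uses three
universal hash functions and enlarged index sets, chosen in three different
ways according to the parameters. Its analysis uses privacy amplification
through R\'enyi entropy.

Here we prove \eqref{eq:old}, with equality on the right, more simply. We keep
the swap bit of~\cite{PKL}, and the idea from~\cite{MDPD15} of letting both
pads depend on a common set of received bits. The simplification is to hash
\emph{only} that common set, and to add the \emph{same} hash value to both
strings. The index sets then keep their two-party form, so there are no cases,
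and privacy between Alice and Bob is exact. Privacy from Eve needs only that
certain vectors span a binary vector space, which follows from a union bound.
No theorem on key agreement or privacy amplification is invoked.

Section~\ref{sec:problem} fixes the model, Section~\ref{sec:results} states
the theorem, and Section~\ref{sec:ach} gives the protocol. The appendices
contain the proofs.

\section{Problem Statement}
\label{sec:problem}

The model is that of~\cite{MDPD15}. Alice holds $K=(K_0,K_1)$ with
$K_0,K_1\in\FF^m$, and Bob holds a bit $U$. These three inputs are uniform and
independent. When Alice sends a bit $X_t$, Bob's output $Y_t$ is an erasure
with probability $\epsilon_1$ and equals $X_t$ otherwise. Eve's output $Z_t$
is an erasure with probability $\epsilon_2$ and equals $Y_t$ otherwise. The
decisions to erase are independent of one another and of the users' inputs and
private coins.

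\begin{definition}
An $(n,m)$-\emph{protocol} uses this channel $n$ times. Before, between and
after these uses, Alice and Bob may exchange finitely many public messages,
which Eve also hears. Every transmission is a function of the sender's input,
coins and past observations.
\end{definition}

\begin{definition}
With $\bF$ denoting the public transcript, the \emph{final views} are
\[
V_A=(K,X^n,\bF),\ \ V_B=(U,Y^n,\bF),\ \ V_E=(Z^n,\bF).
\]
Bob's output $\hat K_U$ is a function of $V_B$.
\end{definition}

We write $\Ub=U\oplus1$, and $X^n|_L$ for the bits $X_i$, $i\in L$, in
increasing order of $i$. Entropies are in bits.

\begin{definition}
A rate $R$ is \emph{achievable} if some sequence of $(n,m)$-protocols with
$n\to\infty$ and $m/n\to R$ satisfies
\begin{align}
\Pr[\hat K_U\ne K_U]&\to0,\label{eq:c1}\\
I(K_{\Ub};V_B)&\to0,\label{eq:c2}\\
I(U;V_A)&\to0,\label{eq:c3}\\
I(K,U;V_E)&\to0.\label{eq:c4}
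\end{align}
The \emph{capacity} $C$ is the supremum of the achievable rates, taken to be
$0$ if there are none.
\end{definition}

\section{Summary of Results}
\label{sec:results}

\begin{theorem}
\label{thm:main}
In the honest-but-curious, non-colluding model of Section~\ref{sec:problem},
for all $\epsilon_1,\epsilon_2\in[0,1]$,
\[
C=\min\{\epsilon_2(1-\epsilon_1),\epsilon_1\}.
\]
In particular, \eqref{eq:old} holds.
\end{theorem}

Our contribution is the proof of achievability, in Section~\ref{sec:ach} and
Appendices~\ref{app:main} and~\ref{app:rank}. The upper bound is obtained
in~\cite{MDPD15} by quoting the converses for two-party OT~\cite{AC} and for
secret key agreement~\cite{Maurer,AC93}. So that neither has to be assumed,
Appendix~\ref{app:converse} gives those standard arguments for this channel.
Apart from basic properties of entropy, the paper uses only the inequalities
of Hoeffding, Fano and Pinsker, and the last two only for the upper bound.

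\section{Achievability of Theorem~\ref{thm:main}}
\label{sec:ach}

We first explain the idea. In the two-party protocol of~\cite{AC}, Alice sends
random bits $X^n$. Bob picks a good set $G$ of $m$ received positions and a
bad set $B$ of $m$ erased positions, and announces them in an order that
encodes his choice. Alice uses the two corresponding substrings of $X^n$ as
one-time pads.

Let $\Gt$ be the set of received positions left over. Bob announces it too,
and both users apply one public random matrix to $X^n|_{\Gt}$, obtaining a bit
$S$ and an $m$-bit string $T$. They then run the two-party protocol on the
masked inputs
\[
(K_S\oplus T,\ K_{S\oplus1}\oplus T)\qquad\text{and}\qquad U\oplus S.
\]
We let Eve know which set is good. Since the channel is degraded, she sees no
bit of $X^n|_B$, so the unchosen string is perfectly hidden from her, as it is
from Bob. The remaining private data $(U,K_U)$ appear under the single pad
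\begin{equation}
\label{eq:pad}
P=(S,\ T\oplus X^n|_G).
\end{equation}
This pad is a linear function of all the bits that Bob received. Eve misses
about $n\epsilon_2(1-\epsilon_1)$ of them, which will be enough to make $P$
uniform for her.

In~\cite{PKL} the pad for $K_U$ is hashed from the good set alone. That set
must therefore have about $m/\epsilon_2$ elements, and the need for a bad set
of the same size leads to the three cases. Here the positions in $\Gt$ supply
the missing secrecy, and $|G|=|B|=m$ for all parameters. We never need $T$
itself to be secret from Eve.

\begin{protocol}
\label{prot}
\normalfont
Let $r,\delta>0$ satisfy
$r+2\delta\le\min\{\epsilon_2(1-\epsilon_1),\epsilon_1\}$, and let
$m=\lfloor nr\rfloor$.

\smallskip\noindent\textbf{Alice}\quad
Sends a uniformly random $X^n\in\FF^n$ over the channel.

\smallskip\noindent\textbf{Bob}\quad
Lets $E$ be his set of erased positions and $\Eb$ its complement. If either
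has fewer than $m$ elements, he announces an abort and the protocol ends.
Otherwise he picks, uniformly and independently, $m$-element sets
$G\subseteq\Eb$ and $B\subseteq E$, and a matrix $M$ with columns
$M_1,\dots,M_n\in\FF^{m+1}$. He sets $\Gt=\Eb\setminus G$ and
\begin{gather*}
(S,T)=\sum_{i\in\Gt}X_iM_i\ \in\ \FF\times\FF^m,\\
W=U\oplus S,\qquad L_W=G,\qquad L_{\Wb}=B.
\end{gather*}
He publishes $(M,\Gt,L_0,L_1)$.

\smallskip\noindent\textbf{Alice}\quad
Computes $(S,T)$ and publishes
\[
A_j=K_{j\oplus S}\oplus T\oplus X^n|_{L_j},\qquad j=0,1.
\]

\noindent\textbf{Bob}\quad
Outputs $\hat K_U=A_W\oplus T\oplus X^n|_G$.
\end{protocol}

\begin{lemma}
\label{lem:ach}
Protocol~\ref{prot} satisfies
\begin{gather*}
\Pr[\hat K_U\ne K_U]\le2e^{-2n\delta^2},\\
I(K_{\Ub};V_B)=I(U;V_A)=0,\\
I(K,U;V_E)\le(m+1)\bigl(e^{-2n\delta^2}+2^{1-n\delta}\bigr).
\end{gather*}
\end{lemma}

Thus every positive $r<\min\{\epsilon_2(1-\epsilon_1),\epsilon_1\}$ is
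achievable, which is the lower bound of Theorem~\ref{thm:main}. The lemma is
proved in Appendix~\ref{app:main}, along the following lines.
\begin{itemize}
\item \eqref{eq:c1} holds because Bob knows $T$ and $X^n|_G$.
\item \eqref{eq:c2} holds because $X^n|_B$ is a one-time pad.
\item \eqref{eq:c3} holds because $G$ and $B$ are exchangeable given $\Gt$.
\item \eqref{eq:c4} holds because, with high probability, $P$ has full rank as
a function of the bits that Eve missed.
\end{itemize}

\appendices

\section{Proof of Lemma~\ref{lem:ach}}
\label{app:main}

Let $D\subseteq\Eb$ be the set of positions received by Bob and erased for
Eve. Both $|E|$ and $|D|$ are binomial with $n$ trials and mean at least
$m+2n\delta$. By Hoeffding's inequality~\cite{Hoeffding},
\begin{equation}
\label{eq:tail}
\Pr[|E|<m+n\delta],\ \Pr[|D|<m+n\delta]\ \le\ e^{-2n\delta^2}.
\end{equation}

Let $\Omega$ consist of $E$, $D$ and Bob's coins. It determines whether Bob
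aborts and, if he does not, the values of $G,B,\Gt,M$. It is independent of
$(K,U,X^n)$. Hence conditioning on $\Omega$, or just on whether Bob aborts,
cannot decrease the mutual informations in the lemma. Aborted runs contribute
zero to them, since the transcript is then constant and $X^n$ is independent
of the inputs.

Fix a value of $\Omega$ without abort. Then $Z^n$, $T$ and the pad $P$
of~\eqref{eq:pad} are functions of $Y^n$, and $\bF$ is a function of
\begin{align*}
(W,A_W)&=(U,K_U)\oplus P,\\
A_{\Wb}&=K_{\Ub}\oplus T\oplus X^n|_B.
\end{align*}
As $B\subseteq E$, the string $X^n|_B$ is uniform and independent of
$(K,U,Y^n)$. Therefore, given $\Omega$,
\begin{equation}
\label{eq:noise}
A_{\Wb}\text{ is independent of }(K,U,Y^n).
\end{equation}

\begin{enumerate}
\item \emph{Correctness.} Bob outputs $K_U$ unless he aborts. An abort forces
$|E|<m$ or $|D|<m$, so \eqref{eq:tail} gives the bound.

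\item \emph{Privacy from Bob.} Given $\Omega$, his view is a function of
$(U,K_U,Y^n,A_{\Wb})$. By~\eqref{eq:noise}, this tuple is independent of
$K_{\Ub}$.

\item \emph{Privacy from Alice.} Here we condition only on there being no
abort. The triple $(G,B,\Gt)$ is independent of $(K,U,X^n,M)$, and its law is
invariant under permutations of the $n$ positions. The three sets are disjoint
and $|G|=|B|$, so $(G,B)$ and $(B,G)$ have the same law given $\Gt$. Now fix
$(K,U,X^n,M,\Gt)$. This fixes $W$, and for either value of $W$ the pair
$(L_0,L_1)$ has that same law. Hence $U$ is independent of
$(K,X^n,M,\Gt,L_0,L_1)$, which determines $V_A$.

\item \emph{Privacy from Eve.} Fix $\Omega$ again. We have
\[
P=\sum_{i\in\Eb}X_iv_i,
\]
where $v_i=M_i$ for $i\in\Gt$, and the $v_i$ with $i\in G$ are distinct unit
vectors of $\FF^{m+1}$. By~\eqref{eq:noise} we may discard $A_{\Wb}$, so
Eve's information about $(K,U)$ is at most
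\[
I\bigl(K,U;\,Z^n,(U,K_U)\oplus P\bigr)\le m+1-H(P\,|\,Z^n).
\]
The inequality holds because $(K,U)$ is independent of $(Z^n,P)$. Given $Z^n$,
the bits $X_i$ with $i\in\Eb\setminus D$ are fixed, while $X^n|_D$ is uniform.
So the right side is $0$ if the vectors $v_i$, $i\in D$, span $\FF^{m+1}$. It
is always at most $m+1$.

It remains to average over $\Omega$. Given $(E,D,G,B)$, the matrix $M$ is
uniform, so by Lemma~\ref{lem:rank} below these vectors fail to span with
probability at most $2^{m+1-|D|}$. By~\eqref{eq:tail}, the probability of a
run without abort in which they fail to span is at most
$e^{-2n\delta^2}+2^{1-n\delta}$. \hfill$\square$
\end{enumerate}

\section{A Rank Lemma}
\label{app:rank}

Expressing secrecy under erasures as a rank condition goes back at least to
Ozarow and Wyner~\cite{OW}. We need the usual estimate for a random binary
matrix, with some columns fixed.

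\begin{lemma}
\label{lem:rank}
Among $d$ vectors in $\FF^\ell$, let $g$ be fixed and linearly independent,
and let the others be drawn uniformly and independently. The $d$ vectors fail
to span $\FF^\ell$ with probability at most $2^{\ell-d}$.
\end{lemma}

\begin{proof}
If they fail to span, some nonzero vector is orthogonal to all of them. Fewer
than $2^{\ell-g}$ nonzero vectors are orthogonal to the fixed ones, and each
of these is orthogonal to all the random ones with probability $2^{-(d-g)}$.
Apply the union bound.
\end{proof}

\section{The Upper Bound in Theorem~\ref{thm:main}}
\label{app:converse}

This appendix follows the methods of~\cite{Maurer,AC93,AC} and is included for
completeness.

\begin{lemma}
\label{lem:conv}
Every $(n,m)$-protocol satisfies
\[
I(K;V_B|V_E)\le n\epsilon_2(1-\epsilon_1),\quad I(K;V_B|X^n,\bF)=0.
\]
\end{lemma}

\begin{proof}
Put $O_t=Z_t$ for the first claim and $O_t=X_t$ for the second. Let $\alpha$
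consist of $K$ and Alice's coins. At any moment, let $\beta$ consist of $U$,
Bob's coins and his channel outputs so far, and let $\gamma$ consist of the
public messages and the $O_t$ so far. Initially $I(\alpha;\beta|\gamma)=0$. A
public message is a function of $(\alpha,\gamma)$ or of $(\beta,\gamma)$, so
by the chain rule appending it to $\gamma$ cannot increase this quantity.

At channel use $t$, the bit $X_t$ is a function of $(\alpha,\gamma)$, and
$(Y_t,O_t)$ is independent of $(\alpha,\beta,\gamma)$ given $X_t$. The
quantity becomes
\begin{align*}
I(\alpha;\beta,Y_t|\gamma,O_t)
&\le I(\alpha,O_t;\beta|\gamma)+I(\alpha;Y_t|\beta,\gamma,O_t)\\
&\le I(\alpha;\beta|\gamma)+I(X_t;Y_t|O_t).
\end{align*}
The last term equals $\epsilon_2(1-\epsilon_1)H(X_t)$ if $O_t=Z_t$, and $0$ if
$O_t=X_t$. Sum over $t$, using $H(X_t)\le1$. At the end $\gamma=(O^n,\bF)$,
and $(\beta,\gamma)$ determines $V_B$.
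\end{proof}

Let $R$ be achievable. By \eqref{eq:c1} and Fano's inequality,
$H(K_U|V_B)=o(n)$, and so $H(K|V_B)\le m+o(n)$. By~\eqref{eq:c4},
$H(K|V_E)=2m-o(1)$. The first claim of Lemma~\ref{lem:conv} now gives
\[
n\epsilon_2(1-\epsilon_1)\ge H(K|V_E)-H(K|V_B)\ge m-o(n).
\]
Thus $R\le\epsilon_2(1-\epsilon_1)$.

Next, given the value of $(X^n,\bF)$, let $h_j\in[0,m]$ be the entropy of
$K_j$ and let $p_j$ be the probability that $U=j$. By the second claim,
further conditioning on $V_B$ leaves the law of $K$ unchanged. Hence
\begin{align*}
&H(K_{\Ub}|X^n,V_B)-H(K_U|X^n,V_B)\\
&\qquad=\mathbb{E}[h_{\Ub}-h_U]=\mathbb{E}[(p_0-p_1)(h_1-h_0)]\\
&\qquad\le m\,\mathbb{E}|p_0-p_1|\le m\sqrt{2\ln2\cdot I(U;X^n,\bF)},
\end{align*}
where the last step is Pinsker's inequality. This is $o(n)$ by~\eqref{eq:c3},
so $H(K_{\Ub}|X^n,V_B)=o(n)$. Finally, by~\eqref{eq:c2},
\begin{align*}
m-o(1)=H(K_{\Ub}|V_B)&\le H(X^n|V_B)+o(n)\\
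&\le\sum_{t=1}^nH(X_t|Y_t)+o(n).
\end{align*}
Each summand equals $\epsilon_1H(X_t)\le\epsilon_1$, so $R\le\epsilon_1$.
\hfill$\square$

\end{document}
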